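\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\norm}[1]{\left\| #1 \right\|}

\title{A Short Proof of the Closed-Form Solution to Noiseless Low-Rank Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank matrices are commonly sought by minimizing the nuclear norm. Liu, Sun and Yan showed that the Low-Rank Representation (LRR) problem
\[
\min_Z \norm{Z}_*, \quad \textrm{s.t.} \quad X=AZ,
\]
whenever feasible, has exactly one minimizer, and they gave a formula for it. We derive their theorem, in full generality, from a single use of the triangle inequality. Optimality and uniqueness come from the same line, and no block matrix inequality or eigenvalue comparison theorem is needed.
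\end{abstract}

\section{Introduction}
High-dimensional data often lie close to one or several low-dimensional subspaces. Robust PCA \cite{rpca} treats the case of one subspace by splitting the data matrix $X$ into a low-rank part and an error. For several subspaces, the LRR method of Liu, Lin and Yu \cite{lrr,lrr_pami} expands the data in a dictionary $A$ and solves
\[
\min_{Z,E} \ \norm{Z}_*+\lambda\norm{E}_{\ell}, \quad \textrm{s.t.} \quad X=AZ+E.
\]
Here the nuclear norm $\norm{Z}_*$ is the sum of the singular values of $Z$, and the second term penalizes the error $E$. For clean data the model becomes
\begin{equation}\label{eq:lrr}
\min_Z \ \norm{Z}_*, \quad \textrm{s.t.} \quad X=AZ.
\end{equation}

Liu, Sun and Yan \cite{source} solved \eqref{eq:lrr} explicitly and proved that the solution is unique. Their proof, which also appears in \cite{lrr_pami}, passes through three lemmas and several changes of basis. It rests on a quoted inequality for $2\times2$ block matrices together with its equality case. For $A=X$, Wei and Lin \cite{weilin} gave another block matrix proof, and R.~Liu et al.\ \cite[Section III-A]{frr} gave a short duality proof of optimality alone. Yu and Schuurmans \cite[Remark 4]{yu} obtained optimality for all unitarily invariant norms from extensions of the Eckart--Young--Mirsky theorem, and noted that uniqueness for the Schatten $p$-norms with $p<\infty$ follows with some further work. The corresponding minimality of the Moore--Penrose inverse $A^\dagger$ among generalized inverses appears in Zi\c{e}tak \cite{zietak}.

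The shortest complete route that we know from earlier ideas starts from a classical fact, which underlies Penrose's minimum Frobenius norm solution \cite{penrose}: the orthogonal projection $P$ onto the row space of $A$ sends all feasible $Z$ to one feasible matrix. It remains to compare $Z$ with $PZ$. In the spirit of the matrix representer theorem \cite{representer}, one writes $Z^TZ=(PZ)^T(PZ)+H^TH$ with $H=Z-PZ$. Weyl's monotonicity theorem then compares the singular values one by one, and a trace computation shows that equality forces $H=0$. This is brief, but the work is done by Weyl's theorem, and hence by the min-max principle.

We keep the projection and dispense with the comparison of singular values. We split $Z$ into rank-one terms by its singular value decomposition (SVD) and project each term. All that remains is the fact that an orthogonal projection shortens every vector it moves. Bounding the nuclear norm by a rank-one decomposition is standard; it is the atomic description of the norm \cite{atomic}. The closest argument we know is in \cite[Lemma 3.6]{centred}, where equality in $\norm{PMP}_*\leq\norm{M}_*$, for symmetric $M$, is studied by applying the triangle inequality to the positive and negative parts of $M$. None of the statements below is new. Our contribution is the short proof obtained by combining these standard ingredients.

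\section{A Short Derivation of the Solution to Problem \eqref{eq:lrr}}
Convexity alone does not give uniqueness in \eqref{eq:lrr}, because the unit sphere of the nuclear norm contains line segments in general. The following theorem of \cite{source} gives both uniqueness and the solution. All matrices are real, $\norm{\cdot}_2$ is the Euclidean norm of a vector, and a skinny SVD keeps only the positive singular values.

\begin{theorem}[Liu, Sun and Yan]\label{thm:main}
Let $A\neq0$, and suppose that $X=AZ$ has a solution. Let $[X,A]=U\Sigma V^T$ be a skinny SVD, and split the rows of $V$ as $V=[V_X;V_A]$, so that $X=U\Sigma V_X^T$ and $A=U\Sigma V_A^T$. Then $V_A^TV_A$ is invertible, and problem \eqref{eq:lrr} has exactly one minimizer, namely
\begin{equation}\label{eq:solution}
Z^*=V_A(V_A^TV_A)^{-1}V_X^T.
\end{equation}
\end{theorem}

The solution has a more familiar form, which contains both corollaries of \cite{source}.

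\begin{corollary}\label{cor:pinv}
In Theorem \ref{thm:main}, $Z^*=A^\dagger X$. In particular, $Z^*=A^T(AA^T)^{-1}X$ if $A$ has full row rank. If $A=X$, then $Z^*$ is the orthogonal projection onto the row space of $X$, known as the Shape Interaction Matrix \cite{sim}.
\end{corollary}

One lemma suffices for the proof.

\begin{lemma}\label{lem:projection}
If $P$ is an orthogonal projection and $PZ\neq Z$, then $\norm{PZ}_*<\norm{Z}_*$.
\end{lemma}
\begin{proof}
Write the skinny SVD as $Z=\sum_i\sigma_iu_iv_i^T$, with $\sigma_i>0$ and unit vectors $u_i,v_i$. By Pythagoras, $\norm{Pu_i}_2\leq1$, with equality only if $Pu_i=u_i$. Since $PZ\neq Z$, some $i$ has $Pu_i\neq u_i$. The triangle inequality now gives
\[
\norm{PZ}_*=\Big\|\sum_i\sigma_i(Pu_i)v_i^T\Big\|_*
\leq\sum_i\sigma_i\norm{Pu_i}_2<\sum_i\sigma_i=\norm{Z}_*.\qedhere
\]
\end{proof}

The form of the triangle inequality used here is itself one line from the definition. If $M=\sum_ia_ib_i^T\neq0$ has skinny SVD $M=LSR^T$, then
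\[
\norm{M}_*=\mathrm{tr}(L^TMR)=\sum_i\langle L^Ta_i,R^Tb_i\rangle\leq\sum_i\norm{a_i}_2\norm{b_i}_2
\]
by Cauchy--Schwarz, since $L$ and $R$ have orthonormal columns. For $M=0$ the bound is trivial.

\begin{proof}[Proof of Theorem \ref{thm:main}]
The columns of $U\Sigma$ are independent, so the constraint $X=AZ$ is equivalent to
\begin{equation}\label{eq:constraint}
V_X^T=V_A^TZ.
\end{equation}
If $V_Ay=0$, then any feasible $Z$ gives $V_Xy=Z^TV_Ay=0$, so $Vy=0$ and $y=0$. Hence $V_A^TV_A$ is invertible, and $P=V_A(V_A^TV_A)^{-1}V_A^T$ is the orthogonal projection onto the column space of $V_A$.

By substitution, $Z^*$ satisfies \eqref{eq:constraint}, and every $Z$ satisfying \eqref{eq:constraint} has $PZ=Z^*$. Lemma \ref{lem:projection} therefore gives $\norm{Z^*}_*<\norm{Z}_*$ for every feasible $Z\neq Z^*$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pinv}]
Since $A^T=V_A\Sigma U^T$ and $\Sigma U^T$ has full row rank, the column space of $V_A$ is the row space of $A$. Thus $P=A^\dagger A$, and any feasible $Z$ gives $Z^*=PZ=A^\dagger X$. If $A$ has full row rank, then $A^\dagger=A^T(AA^T)^{-1}$. If $A=X$, then $Z^*=A^\dagger A=P$.
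\end{proof}

\section{Conclusion}
Problem \eqref{eq:lrr} has a unique solution because one orthogonal projection maps the whole feasible set to $Z^*$, and it strictly lowers the nuclear norm of every matrix that it changes. Beyond the existence of the SVD, this takes only Pythagoras and Cauchy--Schwarz.

The same lemma covers the two-sided problem considered in \cite{source,yu},
\[
\min_Z \ \norm{Z}_*, \quad \textrm{s.t.} \quad X=AZB.
\]
Take the orthogonal projections $P=A^\dagger A$ and $Q=BB^\dagger$. Every feasible $Z$ has $PZQ=A^\dagger XB^\dagger$, and this matrix is feasible because $AP=A$ and $QB=B$. Lemma \ref{lem:projection}, applied to $Z$ and then to $(PZ)^T$, gives $\norm{PZQ}_*\leq\norm{PZ}_*\leq\norm{Z}_*$, with equality throughout only if $PZQ=PZ=Z$. So $A^\dagger XB^\dagger$ is the unique minimizer whenever the constraint can be met.

\end{document}
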